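# Persistence of Saddle Points in General-Sum Multiagent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for Nash Q-learning, as repaired by Bowling (2000), assumes that all matrix games met during learning have global optima, or that all have saddle points. This is a hypothesis about the run, and we ask for which stochastic games it can be true. Suppose that exploration is random, every transition has positive probability, and the states do not all have the same value. We prove that the hypothesis has probability zero unless the values learned belong to a pure equilibrium, or to an equilibrium whose reward vectors lie on one line. In the second case at most two players' rewards vary, and if two do, they are zero-sum or identical up to rescaling. This holds for any number of players and any rule for selecting equilibria. For two players with unique strict saddles and arbitrary transitions, we give a necessary and sufficient condition. We also prove that Nash Q-learning converges from every initial table on an open set of general-sum games where the hypothesis fails.

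## 1. Introduction

A learner in a general-sum stochastic game may have to randomize, and the agents around it need be neither teammates nor adversaries. Minimax-Q (Littman, 1994) handles the first difficulty in zero-sum games. Nash Q-learning, or Nash-Q (Hu & Wellman, 1998), was designed to handle both.

Bowling (2000) found a gap in its convergence proof and closed it with a stronger assumption, which Hu and Wellman (2003) adopted for $n$ players. Bowling also observed that the assumption may hold for the current table and for the limit, yet fail after the next update. It is widely considered restrictive. Littman (2001) avoided it by changing the algorithm, and it fails in Hu and Wellman's own experiments. Some assumption is needed, since value iteration can cycle in general-sum games (Zinkevich et al., 2005). Recent work still gives the 2003 theorem as the guarantee for Nash-Q (Chen et al., 2026). To our knowledge, the games in which its assumption survives learning have not been determined.

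In this paper we study that question. Many general-sum games have mixed saddle points, so the answer does not follow from inspecting the limit. It comes from the fact that Q-learning changes one entry at a time: a mixed saddle that survives such changes forces the payoffs to be affinely related. The closest result we know is that of Adler et al. (2009), who show that strictly competitive games are affinely zero-sum. Their hypothesis compares all pairs of mixed profiles, whereas ours asks for just one saddle in each game along a run.

Sections 2 and 3 give the framework and the known theorem. Section 4 presents an example, the result for $n$ players, and the exact criterion for two. Section 5 discusses their scope and proves convergence in games that the assumption excludes.

## 2. Stochastic Game Framework

There are $n$ players, finitely many states, finite action sets that may depend on the state, and a discount factor $\gamma\in(0,1)$. An *entry* $c=(s,a)$ consists of a state and a joint action. It has a reward vector $R(c)\in\mathbb R^n$ and transition probabilities $T(c,u)$. A state $u$ is a *successor* of $c$ if $T(c,u)>0$. A table $Q$ assigns a vector in $\mathbb R^n$ to each entry, so each $Q(s)$ is a matrix game. All norms are max norms. The game $G+\delta E_a$ is $G$ with $\delta\in\mathbb R^n$ added to the payoffs at $a$.

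**Optima and Saddles.** A *global optimum* of a matrix game gives every player its largest payoff. A *saddle* is a Nash equilibrium at which no player can be hurt by a deviation of some or all of the others. For two players this notion goes back to Aumann (1961). Define the security levels

$$\operatorname{val}^k G=\max_{\sigma^k}\min_{a^{-k}}G^k(\sigma^k,a^{-k}).$$

Every equilibrium pays each player at least its security level, and a saddle pays exactly $\operatorname{val}G$. The map $\operatorname{val}$ is nonexpansive, so there is a unique table $Q_*$ with

$$Q_*(c)=R(c)+\gamma\sum_u T(c,u)V_*(u),\qquad V_*(u)=\operatorname{val}Q_*(u).$$

If each $Q_*(s)$ has an equilibrium paying $V_*(s)$, these equilibria form a stationary Nash equilibrium with values $Q_*$.

**Noise.** The *surprise* of the transition from $c$ to a successor $u$ is

$$d(c,u)=R(c)+\gamma V_*(u)-Q_*(c).$$

The surprises of an entry average to zero. The entry is *noisy* if one of them is nonzero, that is, if its successors do not all have the same value vector.

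**Notation.** A vector is *centered* if its coordinates sum to zero. We write $v\equiv v'$ if $v-v'$ is a multiple of the all-ones vector $\mathbf 1$, and $e_i$ for a unit vector. A relation such as $Gz\equiv\delta e_i$ means $G^kz\equiv\delta^ke_i$ for each player $k$.

## 3. Q-Learning for General-Sum Games

At time $t$, Nash-Q selects an equilibrium of each $Q_t(s)$, with payoff vector $V_t(s)$. An entry $c_t$ and a rate $\alpha_t\in[0,1]$ are chosen, and then a successor $u_t$ is drawn from $T(c_t,\cdot)$. Only that entry changes:

$$Q_{t+1}(c_t)=(1-\alpha_t)Q_t(c_t)+\alpha_t\bigl(R(c_t)+\gamma V_t(u_t)\bigr).$$

We always impose the *standard conditions*: almost surely, the rates used at each entry have infinite sum and finite sum of squares.

**Theorem 1** *(Bowling, 2000; Hu & Wellman, 2003) Under the following assumption, Nash-Q converges almost surely to the Q values of a stationary Nash equilibrium.*

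**Assumption 1** *Either the selected equilibrium is a global optimum for all $s$ and $t$, or it is a saddle for all $s$ and $t$.*

Every joint action in the support of a global optimum is itself a global optimum. The first alternative therefore only yields values of pure equilibria, and we study the second. We weaken it by allowing finitely many exceptions: a run *keeps saddles* if, from some time on, every selected equilibrium is a saddle.

Replacing $V_t$ by $\operatorname{val}Q_t$ gives Foe-Q, which converges almost surely to $Q_*$ from any initial table (Szepesvári & Littman, 1999; Littman, 2001). We compare the two algorithms with a standard estimate. Suppose that tables $D_t$ change only at $c_t$, and that

$$\|D_{t+1}(c_t)\|\le(1-\alpha_t)\|D_t(c_t)\|+\alpha_t(\gamma\|D_t\|+b_t).$$

Then

$$\limsup\|D_t\|\le\frac{\limsup b_t}{1-\gamma}.\tag{1}$$

Indeed, once $b_t\le b$, any bound $\|D_t\|\le C$ with $C\ge b/(1-\gamma)$ persists. Divergence of the rate sums improves it to $\limsup\|D_t\|\le\gamma C+b$, and this step can be repeated.

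Apply (1) to the difference between Nash-Q and Foe-Q run on the same samples. It shows that almost every run that keeps saddles converges to $Q_*$.

Some of our results use random exploration.

**Assumption 2** *For some $\epsilon>0$, each entry is updated next with conditional probability at least $\epsilon$, given the past. The $m$th update of an entry uses a fixed rate $\beta_m\in(0,1]$, where $\sum\beta_m=\infty$ and $\sum\beta_m^2<\infty$.*

This covers uniform sampling, and also play with a fixed probability of exploring and of restarting in a random state.

## 4. Example and Characterization

We first show that $Q_*$ alone does not determine whether saddles can be kept. We then prove a lemma about matrix games and apply it to learning.

### 4.1 Example

State $s_0$ has the rewards in Table 1. There are also three absorbing states, each with one joint action, whose values are $(0,0)$, $(1,-1)$ and $(-1,1)$. One joint action at $s_0$, the *coin*, leads to the last two states with equal probability. All other joint actions lead to the first.

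*Table 1.* A general-sum perturbation of rock-paper-scissors, with $\kappa>0$ small.

$$R^1=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}\qquad R^2=-R^1+\kappa hh^{\top},\qquad h=\begin{pmatrix}2\\-1\\-1\end{pmatrix}$$

Wherever the coin is placed, $Q_*(s_0)=(R^1,R^2)$. All row and column sums vanish, so uniform play is a saddle. For small $\kappa$ it is the only equilibrium (Lemma 2 below). The nine payoff vectors are not collinear.

If the coin is the top left entry, a run started at $Q_*$ with small rates satisfies Assumption 1 with probability close to one. If the coin is any of the other eight entries, then almost surely $Q_t(s_0)$ has no saddle at infinitely many times, whatever the initial table and rates. We verify this in Section 4.4.

### 4.2 Changing One Entry

**Lemma 1** *Let an $n$-player game $G$ have a saddle whose support $B=B_1\times\dots\times B_n$ contains more than one joint action. For $a\in B$, let $\Delta_a$ be the set of $\delta$ for which $G+\delta E_a$ has a saddle with support $B$. Suppose every $\Delta_a$ has more than $2^n$ elements. Then exactly two players randomize, and all the points $G(a)+\delta$, with $a\in B$ and $\delta\in\Delta_a$, lie on one line. The other players' payoffs are constant on this line.*

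**Proof.** Write player $k$'s payoffs on $B$ as a matrix $M^k$, with rows $B_k$ and columns $B_{-k}$. A saddle $\sigma$ with support $B$ and payoff $v$ satisfies

$$(\sigma^k)^\top M^k=v^k\mathbf 1^\top,\qquad M^k\sigma^{-k}=v^k\mathbf 1.\tag{2}$$

The second identity is indifference. The first holds because every column pays at least $v^k$, and an average of the columns with positive weights pays $v^k$.

Call $a$ *free for $k$* if $\delta^k$ takes at least three values on $\Delta_a$. Every $a\in B$ is free for some player.

If $k$ does not randomize, then $M^k$ is a constant row both before and after a change, so $\delta^k=0$. If only $k$ randomizes, then $M^k$ is a constant column, and again $\delta^k=0$. Hence at least two players randomize. We discard those who do not.

*Three or more players.* Put $m_k=|B_k|$ and let $m_1$ be largest. Set

$$P=\prod_{k\ne1}m_k,\qquad D=\sum_{k\ne1}(m_k-1).$$

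Then $D\ge2$ and $P\ge2D$. For two factors the latter is $(m_2-2)(m_3-2)\ge0$, and each further factor $m$ adds at least $2(m-1)$ to $P$.

Call a column of $M^k$ *loose* if every centered $z$ with $M^kz=0$ vanishes at that column. If some $\delta\in\Delta_a$ has $\delta^k\ne0$, then the column containing $a$ is loose. To see this, apply (2) to the saddle $\tilde\sigma$ of the changed game:

$$0=(\tilde\sigma^k)^\top(M^k+\delta^kE_a)z=\delta^k\,\tilde\sigma^k(a^k)\,z(a^{-k}).$$

By (2) the columns of $M^k$ lie in an affine hyperplane, so at most $m_k$ of them are affinely independent. The loose columns, together with any one other column, are affinely independent. Thus there are at most $m_k$ loose columns, and at most $m_k-1$ if some column is not loose.

For $k\ne1$, the matrix $M^k$ has at least $2m_1>m_k$ columns, so at most $m_k-1$ are loose. Call these loose columns, viewed as sets of joint actions, *strips*. There are at most $D$ strips. Each has at most $m_1$ elements and is a proper subset of one row of $M^1$. Together they cover every joint action that is not free for player 1.

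Suppose some column of $M^1$ is not loose. Then each row of $M^1$ contains a strip, so $m_1\le D$. The strips also cover at least $P-m_1+1$ elements of each row, so $m_1(P-m_1+1)\le Dm_1$. These inequalities give $P\le2D-1$, a contradiction.

Suppose instead that all columns of $M^1$ are loose, so $m_1\ge P\ge2D$. For centered $z$, the relation $M^1z\equiv0$ implies $M^1z=0$ by (2), and hence $z=0$. Let $a=(i,j)$ be free for player 1. Let $\rho$ and $\tilde\rho$ be the other players' joint distribution before and after a change $\delta\in\Delta_a$. By (2),

$$M^1(\tilde\rho-\rho)\equiv-\delta^1\tilde\rho_j e_i.$$

So there is a unique centered $z_i$ with $M^1z_i\equiv e_i$, and $\tilde\rho=\rho-\delta^1\tilde\rho_jz_i$. Three values of $\delta^1$ give three distinct product distributions on the line $\rho+\mathbb Rz_i$.

Tensors of rank at most one are defined by quadratic equations, so this whole line consists of such tensors. Therefore $z_i$ is tangent at $\rho$ to the manifold of positive product distributions, which has dimension $D$. Since $D+1<m_1$, any $D+1$ of the $e_i$ are independent modulo $\mathbf 1$, and the corresponding $z_i$ would be independent too. Hence at most $D$ rows contain a joint action free for player 1. Every other row needs at least two strips. This gives $m_1\le3D/2$, again a contradiction.

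*Two players.* Regard $G$ as a pair of matrices on $B=I\times J$, with saddle $(x,y)$. Let $a=(i,j)$ and $\delta\in\Delta_a$, and let $(\tilde x,\tilde y)$ be the saddle of the changed game. By (2), the centered vectors $z=(y-\tilde y)/\tilde y_j$ and $w=(x-\tilde x)/\tilde x_i$ satisfy

$$Gz\equiv\delta e_i,\qquad w^\top G\equiv\delta e_j^\top.\tag{3}$$

Both are nonzero if $\delta\ne0$. For a second change $\delta'$ at $(i',j')$, with vectors $z',w'$, evaluating $w'^\top Gz$ in two ways gives

$$w'_i\,\delta=z_{j'}\,\delta'.$$

Let $\delta$ and $\delta'$ be nonzero. Choose a row where $w'$ is nonzero and a column where $z$ is nonzero. By the last identity, every change in that row is parallel to $\delta'$, and every change in that column is parallel to $\delta$. Their common entry admits a nonzero change. So all changes, at all entries, are parallel.

By (3), the vectors $z$ span a space of dimension at least $|I|-1$, and the vectors $w$ span one of dimension at least $|J|-1$. Hence $|I|=|J|$, and the $z$ span all centered vectors.

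Let $f$ be a nonzero linear functional on $\mathbb R^2$ that vanishes on the changes, and let $F=f(G)$. Then $Fz\equiv0$ for every centered $z$. Since $x^\top F$ is constant, in fact $Fz=0$, so the columns of $F$ are equal. Since $Fy$ is constant, $F$ is constant. The required line is a level set of $f$. ∎

### 4.3 Games with Noisy Transitions

The support of the saddle may change with every update, so Lemma 1 does not apply directly to a run. We apply it to tables that the run could reach in a bounded number of steps.

**Theorem 2** *Under Assumption 2, suppose Nash-Q keeps saddles with positive probability. Let $s$ be a state whose entries are all noisy. Then $Q_*(s)$ has a saddle $\sigma$ that is either pure or has both of the following properties.*

1. *At most two players randomize.*
2. *The points $R(s,a)+\gamma V_*(u)$, for $a$ in the support of $\sigma$ and $u$ a successor of $(s,a)$, lie on one line. At most two coordinates vary along this line.*

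**Proof.** Let $s$ have $N$ joint actions and $C$ possible supports. Fix an integer $L>NC2^n$, and put $H=2LN$.

*Step 1: all short continuations have saddles.* Call time $t$ *safe* if every sequence of at most $H$ possible observations, applied to $Q_t$ by Foe-Q updates, gives a table with a saddle in every state. Let $p$ be the smallest positive transition probability.

If $t$ is unsafe, an offending sequence is observed next with conditional probability at least $(\epsilon p)^H$. The run then selects a non-saddle between times $t$ and $t+H$, since otherwise its updates would be those of Foe-Q.

Let $A_m$ be the event that only saddles are selected from time $m$ on. Its conditional probability at an unsafe time $t\ge m$ is at most $1-(\epsilon p)^H$. By Lévy's zero-one law, this conditional probability tends to one almost surely on $A_m$. We may therefore fix a run on which $Q_t\to Q_*$, every entry is updated infinitely often, and all large times are safe.

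*Step 2: a grid of reachable games.* Take $t$ large enough that all remaining rates are below one. The *targets* of an entry $c$ at $s$ are the points $R(c)+\gamma\operatorname{val}Q_t(u)$, for successors $u\ne s$. As $c$ is noisy and its surprises average to zero, some $u\ne s$ has $d(c,u)\ne0$. So for large $t$ some target differs from $Q_t(c)$.

We construct a set $X_c$ of at least $L$ values, each reachable by at most $2L$ updates toward targets, with this property:

(∗) A line containing more than a fraction $1/L$ of $X_c$ contains $Q_t(c)$ and all targets of $c$.

If $Q_t(c)$ and the targets are collinear, make $1,\dots,L$ updates toward one target different from $Q_t(c)$. This gives $L$ distinct points of their common line, so (∗) holds.

Otherwise choose targets $\tau,\tau'$ that are not collinear with $Q_t(c)$. Make $i$ updates toward $\tau$ and then $j$ toward $\tau'$, for $1\le i,j\le L$. This gives $L$ points on each of $L$ distinct lines through $\tau'$, none equal to $\tau'$. No line contains more than $L$ of these $L^2$ points, so (∗) again holds.

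Updates at $s$ do not move the targets, and each entry has its own rate counter. Thus every game in $X=\prod_cX_c$ is reachable in at most $H$ steps, and has a saddle.

*Step 3: a common support.* Color each game in $X$ by the support of one of its saddles. Its *$c$-fiber* is the set of games in $X$ that agree with it outside $c$. Call a game *rare at $c$* if its color occupies a fraction at most $2^n/L$ of that fiber.

At most a fraction $C2^n/L$ of each fiber is rare at $c$. By the choice of $L$, some game $G_t\in X$ is rare at no entry. If its saddle is not pure, Lemma 1 applies. The resulting line contains more than a fraction $1/L$ of $X_c$ for every $c$ in the support. By (∗), it contains $Q_t(c)$ and all targets of those entries.

*Step 4: the limit.* The rates tend to zero, so $G_t\to Q_*(s)$. Pass to a subsequence on which the support is fixed and the saddles converge. Their limit $\sigma$ is a saddle of $Q_*(s)$ whose support is contained in the fixed one.

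If the fixed support is a single joint action, then $\sigma$ is pure. Otherwise pass to a further subsequence on which the lines converge. For each $c$ in the support, the limiting line contains $Q_*(c)$ and the points $R(c)+\gamma V_*(u)$ for all successors $u\ne s$. Since $Q_*(c)$ is the average over all successors, the line also contains the point for $u=s$ when $s$ is a successor. ∎

**Corollary 1** *Suppose all transition probabilities are positive and $V_*$ is not constant. Under Assumption 2, if Nash-Q keeps saddles with positive probability, then $Q_*$ belongs to a stationary equilibrium of one of two kinds. Either it is pure, or all the reward vectors it uses lie on a single line along which at most two coordinates vary.*

**Proof.** Every entry is noisy, so we may take the saddle from Theorem 2 in each state. If one of them is not pure, all the $V_*(u)$ lie on a line $\ell$, which is unique.

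In any state whose saddle is not pure, the line from Theorem 2 is parallel to $\ell$. It contains $Q_*(c)$ for each $c$ in the support, and hence their average $V_*(s)$. So it equals $\ell$. In a state whose saddle is a single entry $c$, we have $Q_*(c)=V_*(s)\in\ell$ as well. Thus every reward used satisfies

$$R(c)=Q_*(c)-\gamma\sum_uT(c,u)V_*(u)\in(1-\gamma)\ell.\qquad∎$$

### 4.4 An Exact Criterion

We now allow arbitrary transitions. As in Bowling (2000), there are two players and equilibria are unique, though we need uniqueness only in the games $Q_*(s)$. The next lemma is standard. It uses the fact that every two-player game has an equilibrium in which all unused actions are strictly worse replies (Norde, 1999).

**Lemma 2** *Let a two-player game have a unique equilibrium, with support $I\times J$. Then $|I|=|J|$, and there is an open ball $U$ around the game in which every $G$ has a unique equilibrium, also with support $I\times J$. On that support each $G^k$ is nonsingular, in the sense that no nonzero centered $z$ has $G^kz\equiv0$ or $z^\top G^k\equiv0$.*

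**Proof.** At the unique equilibrium $(x,y)$, unused actions are strictly worse. A nonzero centered $z$ with $G^1z\equiv0$ on the support would give further equilibria $(x,y+\theta z)$ for small $\theta$. The same argument excludes $w^\top G^2\equiv0$. So $|I|=|J|$, and both payoff matrices are nondegenerate bilinear forms on centered vectors. This persists in nearby games. Their equilibria are close to $(x,y)$, so they have support $I\times J$, and nonsingularity makes them unique. ∎

Below, matrices are restricted to $I\times J$. Call $G\in U$ *balanced* if its equilibrium satisfies $Gy\equiv0$ and $x^\top G\equiv0$ for both players' payoffs. A game in $U$ with a saddle is balanced, by (2). If $G$ and $\tilde G$ are balanced, with equilibria $(x,y)$ and $(\tilde x,\tilde y)$, then their equilibrium payoffs satisfy

$$\tilde v-v=x^\top(\tilde G-G)\tilde y.\tag{4}$$

For $a\in I\times J$, let $K_G(a)$ be the space of $\delta\in\mathbb R^2$ for which the linear system (3) has centered solutions $z,w$. If the equilibrium is pure, this is all of $\mathbb R^2$. Otherwise it has dimension at most one: if either coordinate of $\delta$ vanishes, then $z=0$ and so $\delta=0$.

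**Lemma 3** *Let $G\in U$ be balanced, and let $\tilde G=G+\delta E_a\in U$ with $a\in I\times J$. Then $\tilde G$ is balanced if and only if $\delta\in K_G(a)$. In that case $K_{\tilde G}(b)=K_G(b)$ for every $b\in I\times J$.*

**Proof.** Necessity is the derivation of (3). The converse is a Sherman–Morrison calculation. Let $z,w$ solve (3) at $a=(i,j)$. Then $\tilde Gz\equiv(1+z_j)\delta e_i$, and nonsingularity of $\tilde G$ gives $1+z_j\ne0$. For every vector $q$,

$$\tilde G\Bigl(q-\frac{q_j}{1+z_j}z\Bigr)\equiv Gq,$$

and the correction to $q$ preserves its sum. There is a matching identity for row vectors, using $w$.

Apply these identities to $y$ and $x$. We obtain vectors of sum one that equalize both matrices of $\tilde G$. By nonsingularity they are its equilibrium, so $\tilde G$ is balanced. Applying the identities to solutions of (3) at $b$ gives $K_G(b)\subseteq K_{\tilde G}(b)$. Exchanging the two games gives equality. ∎

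An entry is *active* if it is in the support of the equilibrium of $Q_*(s)$. For an active $c=(s,a)$, write $K(c)=K_{Q_*(s)}(a)$. Say that $c$ *leads to* $c'$ if $c'=c$, or if equilibrium play can reach the active entry $c'$ after $c$. A saddle is *strict* if any deviation to an unused action strictly benefits the other player. A completely mixed saddle is always strict.

**Theorem 3** *Suppose there are two players, and each $Q_*(s)$ has a unique equilibrium, which is a saddle. Consider the condition*

$$d(c',u)\in K(c)\quad\text{whenever an active $c$ leads to $c'$ and $u$ is a successor of $c'$.}\tag{5}$$

1. *If (5) fails, then under Assumption 2, Nash-Q keeps saddles with probability zero from every initial table. If (5) fails with $c'=c$, the standard conditions suffice for this conclusion.*
2. *If (5) holds and the saddles are strict, then under Assumption 2 the run started at $Q_*$ satisfies Assumption 1 with probability at least $1-C\sum_m\beta_m^2$. The constant $C$ depends only on the game.*

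**Proof.** *Part 1.* Consider a run that keeps saddles and converges to $Q_*$. From some time $m$ on, each $Q_t(s)$ is balanced and lies in the ball of Lemma 2 around $Q_*(s)$. By Lemma 3, the spaces $K_{Q_t(s)}(a)$ then stay fixed and contain all increments of their entries. Summing increments shows that they contain $Q_*(s,a)-Q_t(s,a)$ for $t\ge m$.

We can therefore pass from $Q_m(s)$ to $Q_*(s)$ through balanced games, one entry at a time, without leaving the ball. By Lemma 3 again, the fixed spaces are the $K(c)$.

Fix an active $c$. Call an active $c'$ *tied* if $Q_t(c')-Q_*(c')\in K(c)$ for all large $t$. We have just shown that $c$ is tied.

Let $c'$ be tied and let $u$ be a successor. Almost surely $(c',u)$ is observed infinitely often with a positive rate. At all sufficiently late such times, the update rule gives

$$d(c',u)+\gamma\bigl(V_t(u)-V_*(u)\bigr)\in K(c).$$

Letting $t\to\infty$ yields $d(c',u)\in K(c)$. Taking $c'=c$ proves the claim that needs only the standard conditions.

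It also follows that $V_t(u)-V_*(u)\in K(c)$ at those times. Under Assumption 2 this must hold at all large times. Otherwise, by the conditional Borel–Cantelli lemma, $(c',u)$ would be observed at infinitely many times when it fails.

By (4), an update of an active entry at $u$ changes $V_t(u)$ by a positive multiple of that entry's increment. So all late increments of these entries lie in $K(c)$, and the entries are tied. By induction every entry to which $c$ leads is tied, and (5) follows.

*Part 2.* Shrink the balls until, by strictness, the equilibrium of every balanced game in them is a saddle. For active $c$, let $W(c)$ be the span of the surprises of all entries to which $c$ leads. By (5), $W(c)\subseteq K(c)$.

We claim that $Q_t(c)-Q_*(c)\in W(c)$ for all active $c$, as long as the run stays in the balls. This holds initially. If it holds at time $t$, then Lemma 3 shows that each $Q_t(s)$ is balanced. By (4), $V_t(u)-V_*(u)\in W(c)$ for every successor $u$ of $c$. So the next update preserves the claim. Thus the run selects saddles, and agrees with Foe-Q, until Foe-Q leaves the balls.

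To bound the probability of leaving, let $Y_t(c)$ be the sum of $\alpha_jd(c,u_j)$ over the updates $j<t$ of $c$. This is a martingale with variance $O(\sum\beta_m^2)$. Define $\xi_0=0$ and, at the updated entry,

$$\xi_{t+1}(c_t)=(1-\alpha_t)\xi_t(c_t)+\alpha_td(c_t,u_t).$$

By induction $Y_t(c)-\xi_t(c)$ is a convex combination of $Y_0(c),\dots,Y_t(c)$. Hence $\sup\|\xi_t\|\le2\sup\|Y_t\|$.

If $\sup\|\xi_t\|\le\eta$, nonexpansiveness of $\operatorname{val}$ gives by induction that the Foe-Q table satisfies $\|Q_t-Q_*-\xi_t\|\le\gamma\eta/(1-\gamma)$. For a fixed small $\eta$ it therefore stays in the balls. Doob's maximal inequality for $Y_t$ gives the stated probability. ∎

We can now check Section 4.1. The surprises of the coin are $\pm\gamma(1,-1)$, so (5) asks whether $(1,-1)$ lies in the coin's space $K$. The centered solutions of $R^1z_i\equiv e_i$ are

$$z_1=\tfrac13(0,-1,1)^\top,\qquad z_2=\tfrac13(1,0,-1)^\top,\qquad z_3=\tfrac13(-1,1,0)^\top.$$

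We have $R^2z_i\equiv-e_i+\kappa(h^\top z_i)h$, and $h^\top z_i=0$ only for $i=1$. For columns the calculation is the same, with $w_j=-z_j$. So (5) holds exactly when the coin is the top left entry.

Exceptions like this one require that much of the support be shielded from all later noise.

**Corollary 2** *In the setting of Theorem 3, suppose (5) holds. Suppose also that, in every state where the players randomize, each row of the support contains an entry that leads to a noisy entry. Then for each such state $s$ there is $\mu\ne0$ for which the discounted sum of $R^2-\mu R^1$ is the same on every path of equilibrium play from $s$.*

**Proof.** Let $G=Q_*(s)$. By (5), each row $i$ has an entry whose space $K$ is nonzero. So there are $\mu_i\ne0$ and a centered $z_i$ with $G^1z_i\equiv e_i$ and $G^2z_i\equiv\mu_ie_i$. Nonsingularity of $G^1$ gives $\sum z_i=0$. Hence $\sum\mu_ie_i\equiv0$, and all $\mu_i$ equal some $\mu$.

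Put $f(v)=v^2-\mu v^1$. The $z_i$ span the centered vectors, so $f(G)$ is constant on the support, as at the end of Lemma 1. By (3), $f$ vanishes on every $K(c)$ at $s$. By (5), it vanishes on every surprise reachable from $s$ in equilibrium play.

Any reachable state where the players randomize has its own such functional. That functional and $f$ vanish on a common nonzero surprise, so they coincide. Thus $f(Q_*(c))=f(V_*(s'))$ for every active entry $c$ at every reachable state $s'$, the pure case being immediate. Each transition from $c$ to a successor $u$ now satisfies

$$f(R(c))+\gamma f(V_*(u))=f(V_*(s')).$$

The discounted sum telescopes to $f(V_*(s))$. ∎

## 5. Discussion

We consider what these results say about Theorem 1, and then what they say about the algorithm.

### 5.1 Reach of the Known Theorem

In the games of Corollary 1, Theorem 1 never certifies a mixed equilibrium with general-sum payoffs unless a pure equilibrium has the same values. If two players' rewards vary on a line of negative slope, positive affine rescalings make them zero-sum. If the slope is positive, such rescalings make them identical. In particular, when the equilibrium is completely mixed, this describes the entire game.

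The limits of these statements should be noted. They concern only the rewards used in equilibrium. Theorem 2 relies on Assumption 2, and we have not proved it for a single trajectory without restarts. For two players with unique equilibria, however, the case $c'=c$ of (5) is necessary under every exploration scheme. Finally, the sufficiency half of Theorem 3 excludes ties outside the support and chooses the initial table. It identifies the games in which the assumption can hold, and does not promise that it holds from a zero table.

### 5.2 Convergence Without Saddles

Losing the saddle need not harm the algorithm. A mixed equilibrium can pay exactly the security levels without being a saddle, as Aumann and Maschler (1972) emphasized. This property is stable near a zero-sum game with a unique equilibrium. We combine it with a bound on $Q^1+Q^2$, a device used for zero-sum games by Sayin et al. (2022).

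**Theorem 4** *Fix $T$, $\gamma$ and a two-player zero-sum reward $R_0$ whose limiting matrix games have unique equilibria. Let $r$ be a common radius for their balls in Lemma 2. For every reward $R$ with $\|R-R_0\|<(1-\gamma)^2r/5$, Nash-Q converges almost surely to the Q values of a stationary Nash equilibrium. This holds under the standard conditions, for every initial table and every selection of equilibria.*

**Proof.** Let $G=(G^1,G^2)$ lie in one of the balls. The zero-sum game $(G^1,-G^1)$ lies in the same ball. In both games the column strategy is the unique distribution on the support with $G^1y\equiv0$. So player 1 has the same equilibrium payoff in both, namely $\operatorname{val}^1G$. By symmetry the equilibrium of $G$ pays $\operatorname{val}G$.

Put $\eta=\|R-R_0\|$ and $Z_t=Q_t^1+Q_t^2$. Any selected equilibrium has $|V_t^1(s)+V_t^2(s)|\le\|Z_t\|$, so (1) gives $\limsup\|Z_t\|\le2\eta/(1-\gamma)$. By the minimax theorem, the two security levels of $Q_t(s)$ sum to at least $-\|Z_t\|$. Each equilibrium payoff is at least the corresponding security level, so

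$$0\le V_t^k(s)-\operatorname{val}^kQ_t(s)\le2\|Z_t\|.$$

Comparing with Foe-Q through (1) gives $\limsup\|Q_t-Q_*\|\le4\eta/(1-\gamma)^2$. Also, $Q_*$ is within $\eta/(1-\gamma)$ of the limiting table for $R_0$. Hence each $Q_*(s)$, and eventually each $Q_t(s)$, lies in its ball.

From then on $V_t=\operatorname{val}Q_t$, and a second comparison gives $Q_t\to Q_*$. The equilibrium of each $Q_*(s)$ pays $V_*(s)$, so $Q_*$ belongs to a stationary Nash equilibrium. ∎

Suppose the equilibrium for $R_0$ is mixed at a state $s$. The balanced games in the ball at $s$ form a relatively closed set, which has empty interior by Lemma 3. The map $R\mapsto Q_*$ is a homeomorphism, since it is Lipschitz and the defining equation of $Q_*$ can be solved for $R$. So for an open dense subset of the rewards in Theorem 4, $Q_*(s)$ is not balanced.

For those rewards, $Q_t(s)$ has no saddle at any sufficiently late time. It has no global optimum either, since its only equilibrium is mixed. Nash-Q converges in these games although both alternatives of Assumption 1 eventually fail at every step.

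## 6. Conclusion

We asked which stochastic games can satisfy the assumption that Bowling (2000) introduced to repair the convergence proof of Nash-Q. With noisy transitions and random exploration, keeping a mixed saddle through single-entry updates allows at most two players to randomize and forces their payoffs onto a line. For two players with unique strict saddles, the linear condition (5) decides the question for all transition structures, including the exceptional general-sum cases. The algorithm itself does more than the assumption allows one to prove: it converges globally to mixed equilibria on an open set of general-sum games.
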